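# Relaxed Diagonal Dominance and the Oracle Complexity of Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniform diagonal dominance function, in the sense of Zhao, increases in every coordinate in which the displacement of its argument is largest. We ask only for an increase in some coordinate whose displacement is at least $\theta$ times the largest. We count the evaluations that a randomized method needs to solve the resulting complementarity problem in $R^n$ to accuracy $1/\kappa$, where $\kappa$ is the condition number. For $\theta=1$, a known algorithm needs $O(n^2\log\kappa)$ evaluations. It is shown that no bound polynomial in $n$ and $\log\kappa$ holds for any $\theta<1$. For fixed $n\ge2$ and fixed $1/\sqrt2<\theta<1$, the complexity is $(\log\kappa)^{1+\lfloor\log_2n\rfloor+o(1)}$. For every fixed $0<\theta<1$, the exponent lies between $1+\lfloor\log_2n\rfloor$ and $1+3\theta^{-1}\log n$. In dimension three it jumps a second time, at $\theta=1/2$.

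## 1. INTRODUCTION

Complementarity problems are a standard model of economic and traffic equilibria, and many conditions are known under which they have a solution (see [2]). Moré [3] proved solvability for uniform P-functions, and Smith [4] approached existence through exceptional sequences. Zhao [1] extended Smith's method to polyhedral sets and introduced the uniform diagonal dominance functions. He showed by one argument that neither class admits an exceptional family on the orthant, and remarked that the two classes seem to behave alike. Their definitions differ in one respect: a uniform P-function must increase in some coordinate, whereas a diagonal dominance function must increase in the coordinates of largest displacement.

This difference matters when the solution is to be computed from function values. Diagonal dominance leads to a max-norm contraction. Fixed points of such maps were long computed by nested bisection, with $O(\log^n(1/\varepsilon))$ evaluations [5]. Chen, Li and Yannakakis [6] reduced this to $O(n^2\log(1/\varepsilon))$, and lower bounds appear in [7].

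For Tarski fixed points of order-preserving maps, Etessami, Papadimitriou, Rubinstein and Yannakakis [8] obtained a squared-logarithmic lower bound in the plane by hiding a binary search along an unknown curve. Recently, Chen, Gao, Li, Rubinstein and Yannakakis [9] showed that the exponent of the logarithm is of order $\log n$ in dimension $n$; see also Liu and Wang [10]. These are the closest results to ours in form. However, the algorithms just cited require exact nonexpansiveness or order preservation, and a relaxed dominance condition provides neither.

In this paper, we join Zhao's two classes by a parameter $\theta\in[0,1]$ and ask how far dominance can be relaxed before its computational advantage is lost. The polynomial bound fails for every $\theta<1$ (Theorem 3.1). On the other hand, for every fixed $\theta>0$ there is a randomized method whose exponent grows only logarithmically with the dimension (Theorem 4.1). The two exponents agree when $1/\sqrt2<\theta<1$. The lower bound arranges hidden searches, in the spirit of [8], in a binary tree. The upper bound uses the fact that a Lipschitz curve is nearly straight at most scales.

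## 2. RELAXED DIAGONAL DOMINANCE

We consider the problem NCP($F$) of finding $x^*$ such that

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*)^TF(x^*)=0.$$

Throughout, $\|\cdot\|$ is the max-norm, $\log$ is the natural logarithm, and a box is a product of closed intervals, possibly unbounded.

**DEFINITION 2.1.** Let $X\subseteq R^n$ be a box, $0\le\theta\le1$ and $\kappa\ge1$. The class $\mathcal D_X(\theta,\kappa)$ consists of the $\kappa$-Lipschitz maps $F:X\to R^n$ such that, for all $x\ne y$ in $X$, some index $i$ satisfies

$$|x_i-y_i|\ge\theta\|x-y\|,\qquad (x_i-y_i)(F_i(x)-F_i(y))\ge\|x-y\|^2. \tag{2.1}$$

The modulus has been normalized to one, so $\kappa$ is a condition number. For $\theta=0$ we obtain the Lipschitz uniform P-functions. For $\theta=1$ we obtain the Lipschitz functions of [1, Definition 3.2], where the inequality is required at every index of largest displacement. Indeed, given such an index, we can shrink the other displacements slightly, apply (2.1), and pass to the limit.

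Intermediate values arise from nonlinear changes of units. If $G\in\mathcal D_{R^n}(1,\kappa)$ and the functions $\psi_i$ have slopes in $[1,1/\theta]$, then $\theta^{-1}G(\psi_1(x_1),\dots,\psi_n(x_n))$ satisfies (2.1).

Every member of $\mathcal D_{R^n_+}(\theta,\kappa)$ is a uniform P-function. Hence NCP($F$) has no exceptional family [1, Corollary 3.6] and has exactly one solution [3].

**DEFINITION 2.2.** $Q_n(\theta,\kappa,\varepsilon)$ is the least $T$ for which some randomized method has the following property. For every $F\in\mathcal D_{R^n_+}(\theta,\kappa)$ with $x^*\in[0,1]^n$, it evaluates $F$ at no more than $T$ adaptively chosen points and, with probability at least $2/3$, returns $x$ with $\|x-x^*\|\le\varepsilon$.

Values are exact, and only evaluations are counted. The case $\theta=1$ follows from known results.

**PROPOSITION 2.1.** *For $\kappa\ge2$ and $\varepsilon\le1/2$, we have $Q_n(1,\kappa,\varepsilon)=O(n^2\log(\kappa/\varepsilon))$.*

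**PROOF.** Let $r=\|x-y\|$. Raising $x_i$ to $y_i+r$ and using dominance at the index $i$, we obtain

$$F_i(x)-F_i(y)\ge r-\kappa\,(r-x_i+y_i).$$

This inequality and the one with $x,y$ exchanged show that $x-F(x)/\kappa$ is a $(1-1/\kappa)$-contraction. So is its composition with the projection onto $[0,1]^n$, which fixes $x^*$. By [6, Corollary 2], the fixed point of a max-norm $(1-\gamma)$-contraction of $[0,1]^n$ can be found within distance $\varepsilon$ with $O(n^2\log(1/(\varepsilon\gamma)))$ evaluations. ∎

The next lemma passes from boxes to equations by means of Robinson's normal map [11].

**LEMMA 2.1.** *Let $F\in\mathcal D_X(\theta,\kappa)$, let $0<\eta\le1/2$, and let $P$ be the Euclidean projection onto $X$. Then*

$$\Phi(z)=4\left[F(Pz)+\frac{2\kappa}{\eta}(z-Pz)\right]$$

*belongs to $\mathcal D_{R^n}((1-\eta)\theta,\,12\kappa/\eta)$.*

**PROOF.** The Lipschitz bound is clear. Let $r=\|z-z'\|>0$ and write $z-z'=u+w$ with $u=Pz-Pz'$. Then $u_iw_i\ge0$ for all $i$. Choose $k$ with $|z_k-z'_k|=r$. If $|w_k|\ge\eta r$, then

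$$(z_k-z'_k)(\Phi_k(z)-\Phi_k(z'))\ge4(2\kappa-\kappa)r^2\ge r^2.$$

Otherwise $\|u\|>(1-\eta)r$. The index $i$ given by (2.1) for $Pz,Pz'$ then has $|z_i-z_i'|\ge(1-\eta)\theta r$, and the corresponding product is at least $4\|u\|^2\ge r^2$. ∎

## 3. LOWER BOUNDS

We first study an auxiliary search problem on a cube $X=[0,1]^n$. Fix integers $h\ge1$ and $m\ge10h^2$, and put

$$B=9^m,\qquad \eta=1/B,\qquad \delta_j=B^{4j-4h-5}\quad(1\le j\le h+1),\qquad \tau=\eta\delta_1/24.$$

Thus $\delta_{j+1}=B^4\delta_j$ and $\delta_{h+1}=\eta$.

Consider a rooted tree with at most $2^h$ nodes, called *locks*. The top lock $o$ has height $h+1$, heights decrease by one along edges, and the childless locks have height one. Each lock $v$ carries a known 1-Lipschitz affine function $y_v:X\to[-\frac12,\frac12]$. Let $\xi_v$ be the vector of the functions $y_u$ over all proper ancestors $u$ of $v$. For a child $w$ of $v$ we thus have $\xi_w=(\xi_v,y_v)$.

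The hidden data are chosen independently as follows. The constant $a_o$ is uniform in $[-\frac14,\frac14]$. For $v$ of height $j\le h$, assign independent values, uniform in $[0,B\delta_j]$, to the points of a grid of mesh $B^3\delta_j$ in $\xi_v$-space. Let $a_v=a_v(\xi_v)$ be their multilinear interpolation. Its Lipschitz constant is at most $hB^{-2}\le\eta$.

With $\operatorname{sat}(u)=\max\{-1,\min\{1,u\}\}$, define for each lock $v$ of height $j$

$$\phi_v=y_v+\operatorname{sat}\big((y_v-a_v)/\delta_j\big),\qquad g_v=\max\{0,\,1-2|\phi_v|\}.$$

A point $x$ *opens* $v$ if $|y_v-a_v|<\delta_j$ at $x$. If $x$ does not open $v$, then $g_v(x)=0$. A point *reaches* every lock of height one, and it reaches a higher lock if it reaches and opens one of its children.

**LEMMA 3.1.** *Let $0<\varepsilon\le1/100$, $\varepsilon'=\max\{\varepsilon,3^{-m}\}$ and $m'=\lfloor\log_3(1/(16\varepsilon'))\rfloor$. Suppose a randomized method queries at most $T=(m/2)^hm'$ points $x\in X$, and learns $\phi_v(x)$ for the locks that $x$ reaches. Then it returns a number within $\varepsilon+\eta$ of $a_o$ with probability less than $2/3$.*

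**PROOF.** We may fix the random bits of the method. For each lock $v$ of height $j\le h$, partition $\xi_v$-space into cubes of side $\delta_{j+1}$, using an independent uniform shift. These cubes are the *cells* of $v$.

Call a query *safe* if each such $\xi_v$ is farther than $2\delta_{j+1}/B$ from the boundary of its cell. The queries do not depend on the shifts, and $2^hT\le m^{h+1}\le3^m$. So some query is unsafe with probability at most $2^hT\cdot4h/B\le4h3^{-m}$.

A query that reaches and opens $v$ *marks* the cell containing $\xi_v$. Let $N_j$ be the number of marked cells belonging to locks of height $j$, and put $N_0=2^hT$. We show that $N_j\le N_{j-1}/m$ with high probability.

Fix $j\le h$, and condition on the shifts and on the hidden data of all other heights. We simulate the run using *tests*. When a query reaches a lock $v$ of height $j$, we make a test if $j=1$, or if the query marks a new cell of a child of $v$. The outcome is $+$, $-$ or $0$ according as $y_v-a_v$ is above $3\delta_j$, below $-3\delta_j$, or neither. After an outcome $0$, all grid values of $a_v$ in the cell containing $\xi_v$ are disclosed. Such an outcome is *fresh* if this cell was not disclosed before. There are at most $N_{j-1}$ tests.

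As long as the queries are safe, the outcomes and disclosed values determine all answers. Indeed, suppose $x$ reaches $v$. Then a test of $v$ has been made at a query $x'$, possibly $x$ itself, whose vector $(\xi_v,y_v)$ is within $\delta_j$ of that of $x$. If the outcome was $\pm$, then $\phi_v(x)=y_v(x)\pm1$. If it was $0$, then the safety of $x'$ shows that $\xi_v(x)$ and all grid points needed for $a_v(\xi_v(x))$ lie in the disclosed cell. In particular, there are at least $N_j$ fresh zeros.

Now fix a word in $\{+,-,0\}^{mk}$. Run the simulation with this word in place of the true outcomes, still disclosing true values. Stop at an unsafe query or when the word is exhausted.

In this run, the location of a fresh zero depends only on values disclosed earlier. The number $a_v(\xi_v)$ there is a convex combination of undisclosed values, one of which has weight at least $2^{-h}$. Conditionally on the past, the true outcome is therefore $0$ with probability at most $p=6\cdot2^h/B$. So the probability that the run has $k$ fresh zeros, the first $k$ of them all true, is at most $p^k$.

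If the real run is safe, $N_j=k\ge1$ and $N_{j-1}\le mk$, then this event occurs for the true word, padded to length $mk$. Sum over the words, over $k$ and over $j$. Outside an event of probability at most

$$4h3^{-m}+h\sum_{k\ge1}(3^mp)^k\le14h2^h3^{-m}<0.01,$$

we obtain $N_h\le N_0/m^h=m'$.

Finally, condition on everything except $a_o$, and use the same tests with $j=h+1$. At the first outcome $0$, stop and return $y_o$, which is within $3\eta$ of $a_o$. If there is no such outcome, return the output of the method. When $N_h\le m'$, the returned number lies in a set of at most $3^{m'}$ numbers that does not depend on $a_o$. The probability that $a_o$ is within $\varepsilon+3\eta\le2\varepsilon'$ of this set is at most $8\varepsilon'3^{m'}\le1/2$. Hence the method succeeds with probability less than $0.51$. ∎

We next realize this search problem by a map that is almost diagonally dominant. For distinct $x,x'\in X$ and a function $u$, write

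$$\Delta u=\frac{u(x)-u(x')}{\|x-x'\|}.$$

We have $\Delta\phi_v=\Delta y_v+\lambda(\Delta y_v-\Delta a_v)$ for some $\lambda\ge0$, and $|\Delta a_v|\le\eta$. Thus, for $\sigma=\pm1$,

$$\sigma\Delta y_v\ge\eta\ \Rightarrow\ \sigma\Delta\phi_v\ge\eta,\qquad\quad \sigma\Delta\phi_v\ge0\ \Rightarrow\ \sigma\Delta y_v>-\eta. \tag{3.1}$$

Moreover, $|\Delta\phi_v|\le3/\delta_1$ and $|\Delta g_v|\le2|\Delta\phi_v|$.

Let $n=2^h$ and regard the coordinates as the leaves of a complete binary tree. The locks are its internal nodes, together with a node $o$ placed above the root. Let $t_w(x)$ be the mean of the coordinates under $w$, and set $t_o=1/2$.

Give the two children of each internal node opposite signs $\sigma_w=\pm1$, and give the root the sign $+1$. For a child $w$ of $v$, define $y_v$ and $b_w$ by

$$\sigma_wy_v=t_w-t_v,\qquad b_w=t_w-t_v+4\eta t_w.$$

Starting from $f_{\rm root}=\phi_o$, define downwards

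$$f_w=\sigma_w\phi_v+\tau\big[g_vf_v+(1-g_v)b_v\big]. \tag{3.2}$$

Let $f=(f_1,\dots,f_n)$ consist of the functions at the leaves. Formula (3.2) involves $f_v$ only at points that open $v$. Hence $f(x)$ is determined by $x$ and the values $\phi_v(x)$ at the locks that $x$ reaches.

**LEMMA 3.2.** *The map $2\tau^{-h-1}f$ belongs to $\mathcal D_X(1-2h\eta,\ \tau^{-h-2})$. It has a zero $x^*\in X$ with $|y_o(x^*)-a_o|\le\eta$.*

**PROOF.** The $y_v$ are affine coordinates on $R^n$. Define $x^*$ from the top down by $y_v=a_v(\xi_v)/(1+\delta_j)$, where $j$ is the height of $v$. Then $|x_i^*-\frac12|\le\frac14+hB^{-4}$, so $x^*\in X$. At this point all $\phi_v=0$ and all $g_v=1$, so $f(x^*)=0$.

By induction $|f_w|\le2$, and clearly $|b_w|\le1$ and $|\Delta b_w|\le2$. Taking differences in (3.2) gives

$$\Delta f_w=\sigma_w\Delta\phi_v+\tau E_v+\tau R_v,\qquad |R_v|\le6|\Delta\phi_v|,$$

where $E_v$ is a convex combination of $\Delta f_v$ and $\Delta b_v$, and $E_o=R_o=0$. By induction $|\Delta f_w|\le6/\delta_1$. This gives the Lipschitz bound, and also $\tau|E_v|\le\eta/4$. Furthermore,

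$$\sigma_w\Delta\phi_v\ge0\ \Rightarrow\ \Delta f_w\ge\tfrac12\sigma_w\Delta\phi_v+\tau E_v. \tag{3.3}$$

Exchanging $x$ and $x'$ if necessary, take a leaf $i$ with $\Delta x_i=1$ and move up the tree. Since $\Delta t_o=0$, there is a first node $w$, with parent $v$, such that $\Delta t_w-\Delta t_v\ge\eta$. By (3.1) and (3.3),

$$\Delta t_w\ge1-h\eta,\qquad \Delta f_w\ge\eta/4\ge\tau,\qquad \Delta b_w\ge\eta.$$

Now move down from $w$. At each internal node $u$, pass to a child $u'$ with $\sigma_{u'}\Delta\phi_u\ge0$. By (3.1), $\Delta t_{u'}\ge\Delta t_u-\eta$. Thus $\Delta t_{u'}\ge1-2h\eta\ge1/2$ throughout the descent, and therefore $\Delta b_{u'}\ge\eta$. By (3.3),

$$\Delta f_{u'}\ge\tau\min\{\Delta f_u,\Delta b_u\}.$$

We arrive at a leaf $k$ with $\Delta x_k\ge1-2h\eta$ and $\Delta f_k\ge\tau^{h+1}$. This is the index required in (2.1). ∎

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $h=\lfloor\log_2n\rfloor$ and $0\le\theta<1$. If*

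$$\log\kappa\ge Ch^2\Big(h^2+\log\frac1{1-\theta}\Big),\qquad \frac1\kappa\le\varepsilon\le\frac1{100},$$

*then*

$$Q_n(\theta,\kappa,\varepsilon)\ge\frac{(\log\kappa)^h\,\log(1/\varepsilon)}{(Ch^2)^{h+1}}.$$

**PROOF.** Appending components $F_i(x)=x_i-\frac12$ preserves the class, so we may assume $n=2^h$. Take $m=\lfloor(\log_9\kappa)/(23h^2)\rfloor$. For large $C$, the hypothesis gives $m\ge10h^2$ and $3h\eta\le1-\theta$.

Extend the map of Lemma 3.2 by Lemma 2.1. The extension has dominance parameter at least $1-3h\eta\ge\theta$. Its Lipschitz constant is at most

$$12B\tau^{-h-2}\le B^{2+(4h+3)(h+2)}\le B^{23h^2}\le\kappa.$$

Its zero $x^*$ solves the complementarity problem, and each evaluation requires one query of the kind in Lemma 3.1. An $\varepsilon$-approximation of $x^*$ gives $a_o$ within $\varepsilon+\eta$. Therefore $Q_n>(m/2)^hm'$.

Finally, $m'$ is at least a constant multiple of $\min\{m,\log(1/\varepsilon)\}$. Since $\varepsilon\ge1/\kappa$, it is at least a constant multiple of $h^{-2}\log(1/\varepsilon)$. ∎

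Taking $\log\kappa=n$ gives the following.

**COROLLARY 3.1.** *For every fixed $\theta<1$, we have $Q_n(\theta,e^n,1/100)\ge n^{(1-o(1))\log_2n}$. In particular, no bound polynomial in $n$ and $\log(\kappa/\varepsilon)$ holds.*

Below $\theta=1/2$, three coordinates can do the work of four.

**PROPOSITION 3.1.** *Let $0\le\theta<1/2$. There is $c>0$ such that, for all large $\kappa$ and $1/\kappa\le\varepsilon\le1/100$,*

$$Q_3(\theta,\kappa,\varepsilon)\ge c(\log\kappa)^2\log(1/\varepsilon).$$

**PROOF.** Take $h=2$ and a chain of locks $1,2,o$ of heights $1,2,3$. Put $\mathbf 1=(1,1,1)$, $\bar x=x-\frac12\mathbf 1$, and

$$y_1=\tfrac13(\bar x_1+\bar x_2+\bar x_3),\qquad y_2=\tfrac12(\bar x_2-\bar x_3),\qquad y_o=\bar x_1,$$

$$W=\big(\tau[g_2\phi_o+(1-g_2)y_o],\ \phi_2,\ -\phi_2\big),\qquad f=\phi_1\mathbf 1+\tau[g_1W+(1-g_1)\bar x].$$

As before, $f(x)$ depends only on the locks reached, and $f$ vanishes at the point of $X$ where all $\phi_v=0$. Write $z=\Delta x$. Taking differences gives

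$$\Delta f_i=\omega_i\Delta\phi_1+\tau V_i,\qquad \Delta W_1=\tau(E+R).$$

Here $|\omega_i-1|\le4\tau$, the vector $V$ is a convex combination of $\Delta W$ and $z$, and $|R|\le2|\Delta\phi_2|$. Also $E=\lambda z_1$ with $\lambda\ge1$. Both $\tau\|V\|$ and $\tau|E|$ are at most $\eta/8$.

Suppose first that $|\Delta y_1|\ge\eta$. We may assume $\Delta y_1\ge\eta$. Then all $\Delta f_i\ge\eta/4$, and some $z_i\ge1/2$.

Otherwise $|z_1+z_2+z_3|<3\eta$, so $\max z_i\ge\frac12-2\eta$ and $\min z_i\le-\frac12+2\eta$. We may assume $\Delta\phi_2\ge0$, which gives $z_2-z_3>-2\eta$. With $\vartheta=\frac12-4\eta$, one of the pairs $(i,j)=(2,3),(1,3),(2,1)$ therefore satisfies $z_i\ge\vartheta$ and $z_j\le-\vartheta$.

For the pair $(2,3)$, (3.1) gives $\Delta\phi_2\ge\eta$. For the other two pairs, $E$ has the sign of $z_1$ and $|E|\ge\vartheta$, while the term $\tau R$ is absorbed by $\Delta\phi_2$. In each case

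$$\Delta W_i/\omega_i-\Delta W_j/\omega_j\ge\tau/4.$$

The same inequality holds with $z$ in place of $\Delta W$, hence also with $V$. Thus $\Delta f_i/\omega_i-\Delta f_j/\omega_j\ge\tau^2/4$, and either $\Delta f_i\ge\tau^2/16$ or $\Delta f_j\le-\tau^2/16$.

It follows that $64\tau^{-2}f\in\mathcal D_X(\vartheta,B^{C})$ for an absolute constant $C$. Apply Lemmas 2.1 and 3.1 as in Theorem 3.1, with $m$ a small constant multiple of $\log\kappa$. ∎

## 4. UPPER BOUNDS

In this section $n\ge2$ and $0<\theta<1$, and constants may depend on $n$ and $\theta$. Nested bisection solves a subsystem of dimension $n-1$ at every scale. We show that, at almost all scales, much smaller subsystems suffice. Their size is determined by the next lemma.

Call a coordinate of $z\ne0$ *large* if $|z_j|\ge\theta\|z\|$.

**LEMMA 4.1.** *Every two-dimensional subspace of $R^n$ contains a nonzero vector with at most $k$ large coordinates, where one may take*

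*(a) $k=\lfloor n/2\rfloor$ if $\theta>1/\sqrt2$;*

*(b) $k=\lfloor(1-2\theta/5)n\rfloor$ for every $\theta$;*

*(c) $k=1$ if $n=3$ and $\theta>1/2$.*

**PROOF.** (a) We use a standard argument about normed planes (cf. [12]). By continuity, the subspace contains unit vectors $p,q$ with $\|p+q\|=\|p-q\|=\lambda$. Replacing them by $(p\pm q)/\lambda$ replaces $\lambda$ by $2/\lambda$, so we may assume $\lambda\le\sqrt2$. Then $|p_j|+|q_j|\le\sqrt2<2\theta$ for every $j$. Hence no coordinate is large for both vectors.

(b) By John's theorem [13], the subspace has a Euclidean norm $|\cdot|$ with $|z|/\sqrt2\le\|z\|\le|z|$. Choose $z$ uniformly on its unit circle. Each coordinate has the form $c_j\cos(\varphi-\varphi_j)$ with $|c_j|\le1$. It therefore fails to be large with probability at least $(2/\pi)\arcsin(\theta/\sqrt2)\ge2\theta/5$. Take expectations.

(c) Write the plane as $a^Tz=0$ and assume that $|a_1|$ is the smallest coefficient. The plane contains a vector with $z_1=1$ and $|z_2|=|z_3|=|a_1|/(|a_2|+|a_3|)\le1/2$. ∎

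Fix such a $k$, and note that $1\le k\le n-1$. Put

$$\Psi(z)=\max_{|I|\le k}\big(\theta\|z\|-\|z_{I^c}\|\big).$$

This function is 2-Lipschitz, even and positively homogeneous. It is positive exactly at the nonzero vectors with at most $k$ large coordinates.

Consider the compact set of pairs $(v,w)$ such that, for some $i$,

$$v_i=1,\qquad \|v\|\le1/\theta,\qquad w_i=0,\qquad \tfrac14\le\|w\|\le2. \tag{4.1}$$

Each pair spans a plane, so Lemma 4.1 and continuity give an $s$ with $\Psi(w-sv)>0$. By compactness there is $K\ge1$ such that, with $\delta=1/(8K)$,

$$\max_{|s|\le K}\Psi(w-sv)>8\delta\quad\text{for all pairs (4.1)}. \tag{4.2}$$

For a curve $G:R\to R^{n+1}$, call a scale $r>0$ *good at $t$* if

$$\big\|G(t+sr)-G(t)-s\,(G(t+r)-G(t))\big\|\le\delta r\quad\text{for all }|s|\le K, \tag{4.3}$$

and *bad* otherwise. The following is a standard form of quantitative differentiation (cf. Dorronsoro [14]). We include its short proof.

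**LEMMA 4.2.** *Let $G$ be $M$-Lipschitz and let $t$ be uniform in an interval $J$ of length $\rho$. The expected number of bad scales among $r_l=2^{-l}\rho$, $l\ge0$, is bounded in terms of $n,M,K$ alone.*

**PROOF.** We may take $G$ to be constant on each side of the $K\rho$-neighborhood of $J$. Each component $g$ then has $\int|g'|^2\le M^2(2K+1)\rho$. The function

$$E_{s,r}(t)=r^{-1}\big[g(t+sr)-g(t)-s(g(t+r)-g(t))\big]$$

has Fourier transform $\mu_s(r\omega)\widehat{g'}(\omega)$, where

$$\mu_s(\omega)=\frac{e^{\mathrm is\omega}-1-s(e^{\mathrm i\omega}-1)}{\mathrm i\omega},\qquad |\mu_s(\omega)|\le4K^2\min\{|\omega|,|\omega|^{-1}\}.$$

Hence $\sum_l|\mu_s(r_l\omega)|^2\le48K^4$, and Plancherel's theorem gives

$$\sum_l\mathbb E\,E_{s,r_l}(t)^2\le48K^4M^2(2K+1).$$

The function $E_{s,r}(t)$ is $2M$-Lipschitz in $s$. So at a bad scale $|E_{s,r}(t)|>\delta/2$ for some component and some $s$ in a fixed finite net of $[-K,K]$. Chebyshev's inequality finishes the proof. ∎

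Now let $F\in\mathcal D_{R^n}(\theta,\kappa)$ with $\kappa\ge16$. If the variables outside a set $I$ are fixed, the subsystem $F_I$ belongs to the same class in dimension $|I|$. It does not decrease distances, so its range is closed. By invariance of domain it is a bijection.

Let $\pi_I(x)$ be the point that agrees with $x$ outside $I$ and satisfies $F_I=0$, and let $x^*$ be the zero of $F$. For two distinct points with $F_I=0$, the index in (2.1) lies outside $I$. Therefore

$$\theta\|\pi_I(x)-\pi_I(y)\|\le\|(x-y)_{I^c}\|.$$

It follows that

$$D(x)=\max_{|I|\le k}\|x-\pi_I(x)\|$$

is $(2/\theta)$-Lipschitz, vanishes at $x^*$, and satisfies

$$\Psi(x-y)\le D(x)+D(y). \tag{4.4}$$

Fix an index $i$. Let $\gamma(t)$ be the point with $i$th coordinate $t$ at which $F_j=0$ for all $j\ne i$. The curve $\gamma$ is $(1/\theta)$-Lipschitz and passes through $x^*$.

Put $p=\gamma(t)$ and $u^I=p-\pi_I(p)$. If $u^I\neq0$, the index in (2.1) for $p$ and $\pi_I(p)$ can only be $i$. Thus

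$$|u^I_i|\ge\theta\|u^I\|,\qquad u_i^IF_i(p)\ge\|u^I\|^2. \tag{4.5}$$

This also applies to $I=\{1,\dots,n\}$. Hence every nonzero $u^I_i$ has the sign of $t-x_i^*$, and

$$\|p-x^*\|\le|F_i(p)|\le\kappa\|u^{\{i\}}\|\le\kappa D(p). \tag{4.6}$$

From now on, good and bad scales refer to the $(2/\theta^2)$-Lipschitz curve $G=(\gamma,D\circ\gamma)$. The next lemma says that at a good scale the small subsystems locate $p$.

**LEMMA 4.3.** *Let $r$ be good at $t$ and let $D(p)\le\delta r$. If $y_i=t$, $\|y-p\|\le2r$ and $D(y)\le2\delta r$, then $\|y-p\|<r/4$.*

**PROOF.** Suppose not. Then $v=(\gamma(t+r)-p)/r$ and $w=(y-p)/r$ satisfy (4.1). Add the last components of (4.3) for $s$ and $-s$. Since $D\ge0$, this gives $D(\gamma(t+sr))\le4\delta r$ for $|s|\le K$.

By (4.4), $\Psi(y-\gamma(t+sr))\le6\delta r$. By (4.3), the vector $y-\gamma(t+sr)$ is within $\delta r$ of $r(w-sv)$. Hence $\Psi(w-sv)\le8\delta$ for all $|s|\le K$, contrary to (4.2). ∎

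**DEFINITION 4.1.** A *localization* is a randomized procedure that never errs and does the following. Given $x$ and $r>0$, it returns either a point within $r/2$ of the zero $x^*$, or the word "far". The second answer is allowed only if $\|x-x^*\|>r$. We write $q_n$ for a bound on its expected number of evaluations that is valid for all inputs and all dimensions up to $n$.

Evaluating at $x-r$, $x$ and $x+r$ gives $q_1=3$. Repeating a localization $O(\log(1/\beta))$ times improves its precision to $\beta r$, and so determines $\min\{\|x-x^*\|,r\}$ within $\beta r$. Applied to a subsystem, it does the same for $\pi_I(x)$.

**PROPOSITION 4.1.** *One may take $q_n\le C\,(q_k\log\kappa+q_{n-1}\log\log\kappa)$.*

**PROOF.** Call localizations in dimension at most $k$ *cheap*, and those in dimension $n-1$ *expensive*.

Put $\rho=r/4$. For each $i$, divide $[x_i-2r,x_i+2r]$ into 16 intervals $J$ of length $\rho$. It suffices to produce, for each $i$ and $J$, either a correct answer "far" or one true statement among

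$$\text{“left”: } x_i^*\le\max J+\rho,\qquad \text{“right”: } x_i^*\ge\min J-\rho.$$

Indeed, "left" for the first interval or "right" for the last implies "far". Otherwise two consecutive intervals give "right" and "left", and their common endpoint is within $r/2$ of $x_i^*$.

Draw $t$ uniformly from $J$. Put

$$p=\gamma(t),\qquad H=\{y:y_i=t\},\qquad r_l=2^{-l}\rho,\qquad \ell=\lceil\log_2\kappa\rceil.$$

If $\|x-x^*\|\le r$, then $\|p-x^*\|\le3r/\theta$ and $\|p-x\|\le4r/\theta$. So $O(1)$ expensive calls either justify "far" or give $y^0\in H$ with $\|y^0-p\|\le r_0$.

We now proceed in phases. A phase starts from an index $j\le\ell$ and a point $y^j\in H$ with $\|y^j-p\|\le r_j$.

*Step 1: try to decide.* Use $O(1)$ expensive calls to find $y'$ within $\theta^2\delta r_j/12$ of $p$. For each $|I|\le k$, compute $\pi_I(y')$ within $\theta\delta r_j/6$, starting from the radius $8r/\theta^2$. This takes $O(\ell)$ cheap calls. If one of them answers "far", so may we, because $\|x-x^*\|\le r$ implies $D(y')\le8r/\theta^2$.

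We now know each $u^I$ within $\theta\delta r_j/3$. If the $i$th coordinate of some estimate exceeds this error in absolute value, we know the sign of $t-x_i^*$ and stop. Otherwise (4.5) gives $D(p)<\delta r_j$. If in addition $j=\ell$, then (4.6) gives $|t-x_i^*|\le\rho$. Both statements are then true, and we stop.

*Step 2: descend without verification.* For $l=j,\dots,\ell-1$, take a $(\theta\delta r_l/4)$-net of bounded size in

$$S_l=\{y\in H:\|y-y^l\|\le r_l\}.$$

Estimate $\min\{D,r_l\}$ within $\delta r_l/4$ at each net point, and let $y^{l+1}$ have the smallest estimate. This takes $O(\ell)$ cheap calls in all. If $S_l$ contains a point with $D\le\delta r_l$, then $D(y^{l+1})\le2\delta r_l$.

*Step 3: find where the descent went wrong.* With $O(1)$ expensive calls, any index $l$ can be given a true label, either *near*, meaning $\|y^l-p\|\le r_l$, or *lost*, meaning $\|y^l-p\|>r_l/2$. Label $j$ near. If $\ell$ is labeled near, start the next phase at $\ell$.

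Otherwise, bisection over the indices finds a near index $l\ge j$ followed by a lost index $l+1$. This takes $O(\log\ell)$ expensive calls. One more expensive call replaces $y^{l+1}$ by a point of $H$ within $r_{l+1}$ of $p$. Start the next phase at $l+1$.

It remains to count the phases. Consider an index $l$ found by bisection. If $D(p)>\delta r_l$, the next phase stops in Step 1. If $D(p)\le\delta r_l$, then, since $p\in S_l$, the point $y^{l+1}$ of Step 2 satisfies

$$D(y^{l+1})\le2\delta r_l,\qquad r_l/4<\|y^{l+1}-p\|\le2r_l.$$

By Lemma 4.3, the scale $r_l$ is bad at $t$.

The indices found in successive phases increase strictly. So the number of phases is at most two more than the number of bad scales at $t$. For the given $F,i,J$, the latter number depends only on $t$, and by Lemma 4.2 its expectation is bounded. Each phase uses $O(\ell)$ cheap calls and $O(\log\ell)$ expensive calls, whose conditional expected costs are at most $q_k$ and $q_{n-1}$. ∎

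**THEOREM 4.1.** *Let $n\ge2$ and $0<\theta<1$. Put $d=\lfloor\log_2n\rfloor$ if $\theta>1/\sqrt2$, or if $n=3$ and $\theta>1/2$. In all other cases put $d=\min\{n-1,\ 3\theta^{-1}\log n\}$. Then, for $\kappa\ge16$ and $0<\varepsilon\le1/2$,*

$$Q_n(\theta,\kappa,\varepsilon)\le C(n,\theta)\,(\log\kappa)^{d}\,(\log\log\kappa)^{n-1}\log(1/\varepsilon).$$

**PROOF.** Apply Lemma 2.1 with $X=R_+^n$. Choose $\eta\le1/6$ so small that $\theta'=(1-\eta)\theta$ satisfies the same strict lower bounds as $\theta$. The zero of $\Phi$ is

$$z^*=x^*-\frac{\eta}{2\kappa}F(x^*),$$

and $Pz^*=x^*$. The point $-\eta F(0)/(2\kappa)$ is within distance 2 of $z^*$. So $O(\log(1/\varepsilon))$ localizations for $\Phi$ suffice. Stopping at three times the bound on the expected cost gives success probability at least $2/3$.

Proposition 4.1 gives by induction

$$q_n\le C(\log\kappa)^{d(n)}(\log\log\kappa)^{n-1}$$

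for any nondecreasing function $d(\cdot)$ with $d(1)=0$ and $d(k)\le d(n)-1$. Lemma 4.1(a) allows $d(n)=\lfloor\log_2n\rfloor$. Part (b) allows both $d(n)=n-1$ and

$$d(n)=\frac{5}{2\theta'}\log n\le3\theta^{-1}\log n.$$

Parts (b) and (c) together allow $d(2)=d(3)=1$. ∎

Combining Theorem 3.1, Proposition 3.1 and Theorem 4.1, we obtain the exponents.

**COROLLARY 4.1.** *Fix $n\ge2$ and $1/\sqrt2<\theta<1$. Then, as $\kappa\to\infty$,*

$$Q_n(\theta,\kappa,1/\kappa)=(\log\kappa)^{1+\lfloor\log_2n\rfloor+o(1)}.$$

*The same formula holds for $n=2$ and every $0<\theta<1$, and for $n=3$ and $1/2<\theta<1$. For $n=3$ and $0<\theta<1/2$, the exponent is $3$ instead of $2$.*

## 5. CONCLUSION

Exceptional families give existence throughout the range between the two classes of [1], but the cost of finding the solution varies over this range. Uniform diagonal dominance is the only member with a polynomial evaluation bound. Under an arbitrarily small fixed relaxation, the exponent of $\log\kappa$ rises from $1$ to exactly $1+\lfloor\log_2n\rfloor$. It remains logarithmic in $n$ for every fixed $\theta>0$.

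Our upper bound is a fixed-dimension result, since we do not control the growth of its constant with $n$. We have not determined the exact exponent for $n\ge4$ and $\theta\le1/\sqrt2$. Proposition 3.1 shows that the threshold $1/\sqrt2$ in Corollary 4.1 cannot be lowered below $1/2$, and we do not know whether $1/2$ suffices in every dimension.
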